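# A Short Proof of the Regret Bound for High-Dimensional Dynamic Pricing with Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit dynamic pricing over $T$ periods when demand follows an $s$-sparse generalized linear model (GLM) in dimension $d$ whose parameter changes at $\Upsilon_T$ unknown times. Zhao, Jiang, Yu and Chen (2023) bound the regret of their CPDP policy by $O\big(\sqrt{\Upsilon_TT}\,\{\kappa_{\min}^{-2}\vee s\log(Td)\}\big)$, where $\kappa_{\min}$ is the smallest change size. They remove $\kappa_{\min}$ under a further assumption on mixtures of GLMs. We give a short, self-contained proof of the sharper bound $O\big(s\sqrt{\Upsilon_TT}\log(Td)\big)$ for the same policy, without their mixture assumption or their moment condition. The key point is that the test statistic is a sum of two nonnegative terms, so the absence of an alarm directly bounds the error of the estimator used for pricing. The only concentration tool is a scalar Chernoff bound. Like the original proof, ours uses a Lipschitz property of the optimal price, which we show cannot be dropped.

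## 1. Introduction

A seller who learns demand from data must allow for demand to shift. A natural response is to run periodic price experiments, test them for a change, and discard old data when the test raises an alarm. Zhao et al. (2023), hereafter ZJYC, develop this approach for sparse GLMs in their change-point detection assisted dynamic pricing (CPDP) policy. Their main theorem bounds its regret.

Their analysis faces two difficulties. First, the Lasso must work with only $O(s\log(Td))$ observations. For this they establish restricted strong convexity by truncation, McDiarmid's inequality, symmetrization, contraction and peeling. Second, between a change and its detection, the Lasso is fitted to data from two different models. They either charge a constant loss to each such period, which produces the factor $\kappa_{\min}^{-2}$, or analyze the pseudo-true parameter of the mixture under an extra assumption. This paper shows that both steps can be avoided.

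### 1.1. List of Contributions

- We show that whenever CPDP raises no alarm, its estimator has the error bound of a Lasso fitted only to the recent, stationary observations (Proposition 1(ii)). Nothing is required of the older observations. This one inequality gives the power of the test, the regret on stationary stretches and the regret during detection delays.
- We replace restricted strong convexity by an entrywise bound on the Gram matrix (Lemma 2). Because the parameter space is an $\ell_1$-ball, the Lasso penalty absorbs the resulting error. No empirical process or covering argument remains.
- We obtain Theorem 1 and Corollary 1 of ZJYC together, without their Assumption 4 and without the $(2+\delta)$-moment condition in their Assumption 2 (Theorem 1).

Section 2 states the model, Section 3 treats the policy and its test, and Section 4 gives the regret bound. Section 5 concludes. Complete proofs are in the Appendix.

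### 1.2. Related Literature

**Dynamic pricing under non-stationarity.** The model, policy and test statistic are due to ZJYC. All comparisons refer to their arXiv version; we have not examined the later journal version. Jiang and Zhao (2026) remove conditions on change sizes and segment lengths by using a different, multiscale policy. Their regret grows like $\sqrt d$, and their analysis rests on a prediction bound for mixtures of GLMs, so it does not yield the theorem considered here.

**Switching bandits and change detection.** Treating a passed test as evidence that the current decisions are good is a known idea. See Luo et al. (2018), Auer et al. (2019), Chen et al. (2019) and, more recently, Gafni et al. (2026). Our observation is that the statistic of ZJYC already has this property in high dimensions. Our induction over detection times follows ZJYC and the bandit analyses of Cao et al. (2019) and Besson et al. (2022). The final sums over cycles also follow ZJYC.

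**Lasso theory.** Entrywise approximation of the Gram matrix appears in van de Geer and Bühlmann (2009, Section 10.1), where it requires a sample size of order $s^2\log d$. Loh and Wainwright (2015) use an $\ell_1$ side constraint to absorb a curvature remainder into the penalty, and ZJYC use a related step when proving the power of their test. Lemma 2 combines these two devices.

**Notation.** We write $a\vee b=\max\{a,b\}$, and $(a,b]$ for the periods $a<t\le b$. An absolute constant does not depend on $T$, $d$, $s$ or the parameter sequence. The letter $C$ denotes such a constant and may change from line to line. We assume $T\ge2$.

## 2. Problem Formulation

### 2.1. Model Setup

In period $t$ the seller sees a covariate $z_t\in\mathbb R^{d-1}$ and posts a price $p_t$ in a fixed interval $[p_l,p_u]$. Given $x_t=(z_t^\top,p_t)^\top$ and the past, the demand $y_t$ has density

$$
\exp\left\{\frac{y\,x_t^\top\theta_t-\psi(x_t^\top\theta_t)}{a}+h(y)\right\}. \tag{1}
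$$

The exponential family, specified by $\psi:\mathbb R\to\mathbb R$, $h$ and $a>0$, is fixed and known. The parameter $\theta_t=(\alpha_t^\top,\beta_t)^\top$ is unknown. For $\theta=(\alpha^\top,\beta)^\top$, the expected revenue is $r(p,\theta,z)=p\,\psi'(z^\top\alpha+\beta p)$. Let $\varphi(\theta,z)$ maximize it over $[p_l,p_u]$, with ties broken by a fixed measurable rule, and put $p_t^*=\varphi(\theta_t,z_t)$.

Let $0=\tau_0<\tau_1<\dots<\tau_{\Upsilon_T+1}=T$. On *segment* $k$, namely $(\tau_k,\tau_{k+1}]$, the parameter equals $\theta^{(k)}$. The change sizes are $\kappa_k=\|\theta^{(k)}-\theta^{(k-1)}\|_2>0$, and $\kappa_{\min}=\min_k\kappa_k$. Below, $C_b,C_\theta,C_\varphi,\sigma_l$ are positive absolute constants.

**Assumption 1.** For every $t$:

(i) $\|z_t\|_\infty\le C_b$;

(ii) $\theta_t$ lies in $\Theta=\{\theta:\|\theta\|_1\le C_\theta\}$ and has at most $s$ nonzero entries;

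(iii) $\psi$ is infinitely differentiable and $\psi''>0$;

(iv) for all $\theta\in\Theta$,

$$
|\varphi(\theta,z_t)-p_t^*|\le C_\varphi\big\{|z_t^\top(\alpha-\alpha_t)|+|\beta-\beta_t|\big\}. \tag{2}
$$

**Assumption 2.** Each $z_t$ is independent of the past. On segment $k$ the covariates are identically distributed, and $\Sigma_k=\mathbb E(z_tz_t^\top)$ has smallest eigenvalue at least $\sigma_l$.

**Remark 1.** Inequality (2) is display (4) in the model setup of ZJYC, in the form in which their proof applies it. They infer it from uniqueness of $p_t^*$ by a continuity argument, but continuity on a compact set does not imply a Lipschitz bound. We therefore list (2) in place of uniqueness. Appendix A.2 verifies it for their Gaussian, logistic and Poisson examples, and shows that their theorem is false if only uniqueness is assumed.

We may take $\sigma_l\le1$. For $\Delta=(\Delta_\alpha^\top,\Delta_\beta)^\top$, we measure errors on segment $k$ by

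$$
Q_k(\Delta)=\Delta_\alpha^\top\Sigma_k\Delta_\alpha+\Delta_\beta^2\ \ge\ \sigma_l\|\Delta\|_2^2. \tag{3}
$$

### 2.2. Pricing Policies and Performance Metric

A policy chooses $p_t$, possibly at random, from $z_t$ and the earlier observations. Its regret is

$$
R_T=\sum_{t=1}^T\mathbb E\{r(p_t^*,\theta_t,z_t)-r(p_t,\theta_t,z_t)\}.
$$

## 3. The Change-Point Assisted Dynamic Pricing Algorithm

### 3.1. Algorithm Description

We recall the policy of ZJYC, with lengths rounded up to integers. For absolute constants $c_m,c_\lambda,c_\gamma$, set

$$
m=\lceil c_ms\log(Td)\rceil,\qquad \lambda=c_\lambda\sqrt{\log(Td)},\qquad \gamma=c_\gamma s\lambda^2,
$$

and let $n_k=\lceil\sqrt{T/(k+1)}\,\rceil$ and $l_k=m+n_k$. For a set $J$ of periods, put $w_J=\lambda\sqrt{|J|}$ and

$$
L(\theta,J)=\sum_{t\in J}\{\psi(x_t^\top\theta)-y_tx_t^\top\theta\},\qquad
\widehat\theta_J\in\operatorname*{arg\,min}_{\theta\in\Theta}\{L(\theta,J)+w_J\|\theta\|_1\}.
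$$

A *split* of a set $I$ divides it into an earlier part $I_1$ and a later part $I_2$, each with at least $m$ elements. The test statistic of a split is

$$
\mathcal D(I_1,I_2)=L(\widehat\theta_I,I)-\sum_{i=1}^2L(\widehat\theta_{I_i},I_i)+\sum_{i=1}^2w_{I_i}\|\widehat\theta_I-\widehat\theta_{I_i}\|_1 .
$$

Experimental prices come from a fixed interval or finite set $\widetilde{\mathcal P}\subseteq[p_l,p_u]$ with at least two points.

**Algorithm 1 (CPDP).** Start with counter $k=0$ and stored set $I=\varnothing$. Repeat the following cycle until period $T$.

- **A. Exploration.** For a *batch* of $m$ periods, draw prices independently and uniformly from $\widetilde{\mathcal P}$. Add these periods to $I$.
- **B. Change-point detection.** If some split of $I$ has $\mathcal D(I_1,I_2)>\gamma$, raise an *alarm*: increase $k$ by one, let $\widehat\tau_k$ be the current period, empty $I$, and start a new cycle.
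- **C. Exploitation.** Otherwise, charge $\varphi(\widehat\theta_I,z_t)$ for the next $n_k$ periods.

### 3.2. The Change-Point Detection Subroutine

Define

$$
G_J(\theta)=L(\theta,J)-L(\widehat\theta_J,J)+w_J\|\theta-\widehat\theta_J\|_1 .
$$

For $\theta\in\Theta$, optimality of the Lasso gives

$$
L(\widehat\theta_J,J)-L(\theta,J)\le w_J(\|\theta\|_1-\|\widehat\theta_J\|_1)\le w_J\|\theta-\widehat\theta_J\|_1 .
$$

Hence, for arbitrary data,

$$
\mathcal D(I_1,I_2)=G_{I_1}(\widehat\theta_I)+G_{I_2}(\widehat\theta_I),\qquad G_J\ge0\ \text{ on }\Theta. \tag{4}
$$

When there is no alarm, each of the two terms is therefore at most $\gamma$. We may keep a term whose data are stationary and discard the other. This is the source of part (ii) below.

**Proposition 1.** Suppose Assumptions 1(i)–(iii) and 2 hold, $c_m\ge1$, and $c_\lambda,c_\gamma$ are sufficiently large. There are an absolute constant $\omega>0$ and an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le4/T$ on which every set $I$ tested in step B has the following properties.

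(i) If $I$ lies in one segment, there is no alarm.

(ii) Suppose there is no alarm. Let $J$ be either $I$ or one part of a split of $I$. If $J$ lies in segment $k$, then

$$
Q_k(\widehat\theta_I-\theta^{(k)})\le\frac{2\gamma}{\omega|J|}.
$$

(iii) If some split has $I_1$ in segment $k-1$, $I_2$ in segment $k$, and $\min(|I_1|,|I_2|)\,\kappa_k^2>8\gamma/(\omega\sigma_l)$, there is an alarm.

## 4. Theoretical Guarantees of the CPDP Algorithm

We use the signal-to-noise condition of ZJYC unchanged.

**Assumption 3.** For $k=1,\dots,\Upsilon_T$,

$$
\min(\tau_k-\tau_{k-1},\ \tau_{k+1}-\tau_k)\,\kappa_k^2>c^*_{\mathrm{snr}}\,l_{k-1},
$$

where $c^*_{\mathrm{snr}}$ is a sufficiently large absolute constant.

**Theorem 1.** Let $c_m\ge1$, and let $c_\lambda,c_\gamma$ be sufficiently large. Under Assumptions 1–3, the regret of CPDP satisfies

$$
R_T\le C\,s\sqrt{(\Upsilon_T+1)T}\,\log(Td).
$$

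In particular, for $\Upsilon_T\ge1$,

$$
R_T\le C\sqrt{\Upsilon_TT}\,\big\{\kappa_{\min}^{-2}\vee s\log(Td)\big\}.
$$

The second bound is Theorem 1 of ZJYC, and the first gives the conclusion of their Corollary 1. As in their paper, the thresholds for $c_\lambda$ and $c_\gamma$ depend only on the model constants, while that for $c^*_{\mathrm{snr}}$ also depends on the tuning constants. They are given in (B.2) and (D.1).

**A sketch of the proof.** We work on the single event $\mathcal A$. Parts (i) and (iii) of Proposition 1 show that the $k$th alarm falls in the first half of segment $k$. There are then $O(m\sqrt{(\Upsilon_T+1)T})$ experiments. Once $j$ full batches have been collected since the latest change or alarm, part (ii) bounds the loss per exploitation period by $C\gamma/(jm)\le C/j$. This holds whether or not the latest change has been detected. Summing over $j$ and $k$ proves the theorem.

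## 5. Conclusion and Discussion

The regret bound for CPDP needs Lasso theory only on stationary data. The decomposition (4) transfers that theory to the pooled estimator, so no mixture of GLMs has to be analyzed.

The proof also covers other batch lengths. The bound (D.3) holds for every integer $m\ge\log(Td)$ satisfying (D.1). For instance, $m=\lceil\sqrt s\log(Td)\rceil$ gives regret $O(\sqrt{s(\Upsilon_T+1)T}\log(Td))$, provided Assumption 3 holds with $c^*_{\mathrm{snr}}$ a large multiple of $\sqrt s$.

## References

Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 138–158.

Besson L, Kaufmann E, Maillard O-A, Seznec J (2022) Efficient change-point detection for tackling piecewise-stationary bandits. *J. Mach. Learn. Res.* 23.

Bonnans JF, Shapiro A (2000) *Perturbation Analysis of Optimization Problems*. Springer.

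Cao Y, Wen Z, Kveton B, Xie Y (2019) Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. *AISTATS*.

Chen Y, Lee C-W, Luo H, Wei C-Y (2019) A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. *COLT*. arXiv:1902.00980.

Gafni T, Iyengar G, Zeevi A (2026) The cost of learning under multiple change points. arXiv:2602.11406.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30.

Jiang F, Zhao Z (2026) On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

Loh P-L, Wainwright MJ (2015) Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16:559–616.

Luo H, Wei C-Y, Agarwal A, Langford J (2018) Efficient contextual bandits in non-stationary worlds. *COLT*. arXiv:1708.01799.

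van de Geer SA, Bühlmann P (2009) On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.* 3:1360–1392.

Zhao Z, Jiang F, Yu Y, Chen X (2023) High-dimensional dynamic pricing under non-stationarity: Learning and earning with change-point detection. arXiv:2303.07570. Journal version: *Management Science*, doi:10.1287/mnsc.2023.00889.

# Appendix

## A. Properties of the Revenue Function

### A.1. The loss is quadratic in the estimation error

**Lemma 1.** Under Assumptions 1 and 2, for $t$ in segment $k$ and fixed $\theta\in\Theta$,

$$
\mathbb E\{r(p_t^*,\theta_t,z_t)-r(\varphi(\theta,z_t),\theta_t,z_t)\}\le C\,Q_k(\theta-\theta_t).
$$

**Proof.** We use a standard perturbation argument (cf. Bonnans and Shapiro 2000). Put $f=r(\cdot,\theta_t,z_t)$, $g=r(\cdot,\theta,z_t)$, $q=\varphi(\theta,z_t)$ and $e=|z_t^\top(\alpha-\alpha_t)|+|\beta-\beta_t|$. The function $(p,u,v)\mapsto p\psi'(u+vp)$ is smooth, and its arguments stay in a fixed compact box. Hence $|(f-g)'|\le Ce$ on $[p_l,p_u]$. Since $g(p_t^*)\le g(q)$,

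$$
f(p_t^*)-f(q)\le(f-g)(p_t^*)-(f-g)(q)\le Ce\,|p_t^*-q|. \tag{A.1}
$$

By (2), this is at most $Ce^2$. Finally, $\mathbb Ee^2\le2Q_k(\theta-\theta_t)$. ∎

### A.2. The Lipschitz property

This subsection supports Remark 1 and is not used in the proof of Theorem 1.

*The standard models satisfy (2).* Inequality (A.1) does not use (2). In the Gaussian model with $\beta_t\le-\beta_0<0$, its left side is at least $\beta_0(p_t^*-q)^2$, so $|p_t^*-q|\le Ce/\beta_0$.

In the logistic and Poisson models with $p_l\ge0$, the function $\psi'$ is positive and log-concave. Both maximizers are then positive, $(\log f)''\le-p_u^{-2}$, and $|(\log f-\log g)'|\le Ce$. The same argument applied to $\log f$ and $\log g$ gives (2).

*Uniqueness of $p_t^*$ is not enough.* Take the Gaussian model with $d=s=2$, $z_t\equiv1$, $C_\theta=5$ and prices in $[0,3]$. Let $T$ be even, $\Upsilon_T=1$, $\tau_1=T/2$ and $\theta^{(1)}=(2,-1)$. With $\eta=T^{-1/3}$, let $\theta^{(0)}$ be either $\eta(2,-1)$ or $\eta(4,-1)$. All optimal prices are unique and interior, and on segment 0 they equal $1$ or $2$ respectively. For large $T$, Assumptions 1–3 as printed in ZJYC hold.

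Proposition 1 does not use (2). So on $\mathcal A$ there is no alarm up to time $T/2$, and $|I|=O(\sqrt T\log T)$ throughout that time. By (B.1) and (B.2) below, for large $T$,

$$
\|\nabla L(0,I)\|_\infty=\Big\|\sum_{t\in I}y_tx_t\Big\|_\infty\le w_I/2+C\eta|I|<w_I .
$$

By convexity, $\widehat\theta_I=0$. CPDP therefore charges the fixed price $\varphi(0,1)$ in all exploitation periods of segment 0. In one of the two instances this price is at least $1/2$ away from the optimum and loses at least $\eta/4$ per period. The regret is then $\Omega(T^{2/3})$, whereas the claimed bound is $O(\sqrt T\log T)$.

## B. GLM Estimation under Stationarity

For every period, draw in advance a covariate, a uniform price from $\widetilde{\mathcal P}$ and a demand at that price, independently across periods. CPDP uses this price and demand if it experiments in that period. Its law is unchanged, because the decision to experiment depends only on earlier periods. In Appendices B and C, $(x_t,y_t)$ denotes these independent draws.

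A *block* is a set with at least $m$ elements that lies in one segment and has the form

$$
\{t\in(t_1,t_2]:\ (t-t_0-1)\bmod l_i<m\}
$$

for integers $0\le i,t_0,t_1<T$ and $1\le t_2\le T$. Blocks are deterministic, and there are at most $T^4$ of them. Any $m$ or more consecutive elements of a stored set $I$ that lie in one segment form a block: take $i$ to be the current counter and $t_0=\widehat\tau_i$, where $\widehat\tau_0=0$.

For a block $J$ in segment $k$, define

$$
H_J(\theta)=L(\theta,J)-L(\theta^{(k)},J)+w_J\|\theta-\theta^{(k)}\|_1 .
$$

This is $G_J$ with the true parameter in place of $\widehat\theta_J$. Both lemmas below assume the hypotheses of Proposition 1.

### B.1. A lower bound on the penalized likelihood

**Lemma 2.** There are an absolute constant $\omega>0$ and an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le4/T$ on which, for every $k$, every block $J$ in segment $k$ and every $\theta\in\Theta$,

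$$
H_J(\theta)\ge\omega|J|\,Q_k(\theta-\theta^{(k)})+\tfrac12w_J\|\theta-\theta^{(k)}\|_1 .
$$

**Proof.** Let $B=\max(C_b,|p_l|,|p_u|)$, so that $\|x_t\|_\infty\le B$ and $|x_t^\top\theta|\le BC_\theta$ on $\Theta$. Put $\epsilon_t=y_t-\psi'(x_t^\top\theta_t)$. Let $\xi_t$ be one of the $d+d^2$ sequences

$$
\epsilon_tx_{tj}\qquad\text{or}\qquad x_{ti}x_{tj}-\mathbb E(x_{ti}x_{tj}).
$$

There is an absolute constant $c_0$ with $\log\mathbb Ee^{u\xi_t}\le c_0u^2$ for $|u|\le1$. For the second type this is Hoeffding's (1963) lemma: a centered variable $\xi$ with values in an interval of length $b$ satisfies $\log\mathbb Ee^{u\xi}\le b^2u^2/8$. For the first type, take $v=ux_{tj}$ in the following consequence of (1) and Taylor's theorem:

$$
\log\mathbb E(e^{v\epsilon_t}\mid x_t)=\frac{\psi(x_t^\top\theta_t+av)-\psi(x_t^\top\theta_t)-av\,\psi'(x_t^\top\theta_t)}{a}\le Cv^2,\qquad|v|\le B .
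$$

Put $c_1=c_0+5$. Since $|J|\ge m\ge\log(Td)$, we may apply Chernoff's bound with $u=\pm\sqrt{\log(Td)/|J|}$. It shows that

$$
\Big|\sum_{t\in J}\xi_t\Big|\le c_1\sqrt{|J|\log(Td)} \tag{B.1}
$$

fails with probability at most $2(Td)^{-5}$. Let $\mathcal A$ be the event that (B.1) holds for all blocks and all these sequences. Then

$$
\mathbb P(\mathcal A^c)\le T^4\cdot2d^2\cdot2(Td)^{-5}\le4/T .
$$

Let $\psi_l''>0$ be the minimum of $\psi''$ on $[-BC_\theta,BC_\theta]$. Let $\mu$ be the smallest eigenvalue of the second-moment matrix of $(1,p)$, where $p$ is uniform on $\widetilde{\mathcal P}$. It is positive because $p$ is not constant. Set $\omega=\psi_l''\mu/2$, and require

$$
c_\lambda\ge2c_1(1+\psi_l''C_\theta),\qquad c_\gamma\ge32/(\omega\sigma_l). \tag{B.2}
$$

Write $\Delta=\theta-\theta^{(k)}$. Conditioning on $z_t$ gives $\mathbb E(x_t^\top\Delta)^2\ge\mu Q_k(\Delta)$ for $t\in J$. On $\mathcal A$, Taylor's theorem and (B.1) therefore yield

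$$
\begin{aligned}
L(\theta,J)-L(\theta^{(k)},J)
&\ge-\sum_{t\in J}\epsilon_tx_t^\top\Delta+\frac{\psi_l''}{2}\sum_{t\in J}(x_t^\top\Delta)^2\\
&\ge\omega|J|\,Q_k(\Delta)-c_1\sqrt{|J|\log(Td)}\,\Big(\|\Delta\|_1+\frac{\psi_l''}{2}\|\Delta\|_1^2\Big).
\end{aligned}
$$

Since $\|\Delta\|_1^2\le2C_\theta\|\Delta\|_1$, the subtracted term is at most $\frac12w_J\|\Delta\|_1$ by (B.2). Adding $w_J\|\Delta\|_1$ to both sides completes the proof. ∎

### B.2. Estimation error bounds

**Lemma 3.** On $\mathcal A$, for every block $J$ and every $\theta\in\Theta$,

$$
H_J(\widehat\theta_J)\le\gamma/8\qquad\text{and}\qquad-\gamma/8\le G_J(\theta)-H_J(\theta)\le3\gamma/8 .
$$

**Proof.** Let $J$ lie in segment $k$, and let $S$ be the support of $\theta^{(k)}$. Put $\Delta=\widehat\theta_J-\theta^{(k)}$ and $H=H_J(\widehat\theta_J)$. By Lemma 2 and (3),

$$
\omega\sigma_l|J|\,\|\Delta\|_2^2\le H,\qquad w_J\|\Delta\|_1\le2H .
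$$

Optimality of $\widehat\theta_J$ now gives

$$
H\le w_J\big(\|\theta^{(k)}\|_1-\|\widehat\theta_J\|_1+\|\Delta\|_1\big)\le2w_J\sum_{j\in S}|\Delta_j|\le2\lambda\sqrt{s|J|}\,\|\Delta\|_2\le2\lambda\sqrt{\frac{sH}{\omega\sigma_l}} .
$$

Thus $H\le4s\lambda^2/(\omega\sigma_l)\le\gamma/8$ by (B.2). Next, by the definitions,

$$
G_J(\theta)-H_J(\theta)=-H+w_J\big(\|\theta-\widehat\theta_J\|_1+\|\Delta\|_1-\|\theta-\theta^{(k)}\|_1\big).
$$

The expression in parentheses lies in $[0,2\|\Delta\|_1]$ by the triangle inequality. So the right side lies in $[-H,3H]$. ∎

## C. Proof of Proposition 1

Work on $\mathcal A$.

**(i)** Suppose $I$ lies in segment $k$, and take any split. Then $I$, $I_1$ and $I_2$ are blocks, and $w_{I_1}+w_{I_2}\le\sqrt2\,w_I\le\frac32w_I$. By (4) and Lemmas 2 and 3,

$$
\begin{aligned}
\mathcal D(I_1,I_2)&\le H_{I_1}(\widehat\theta_I)+H_{I_2}(\widehat\theta_I)+\tfrac34\gamma\\
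&\le H_I(\widehat\theta_I)+\tfrac12w_I\|\widehat\theta_I-\theta^{(k)}\|_1+\tfrac34\gamma\\
&\le2H_I(\widehat\theta_I)+\tfrac34\gamma\ \le\ \gamma .
\end{aligned}
$$

**(ii)** If $J=I$, then $G_J(\widehat\theta_I)=0$. Otherwise, (4) and the absence of an alarm give $G_J(\widehat\theta_I)\le\gamma$. In both cases $J$ is a block, so Lemmas 2 and 3 give

$$
\omega|J|\,Q_k(\widehat\theta_I-\theta^{(k)})\le H_J(\widehat\theta_I)\le G_J(\widehat\theta_I)+\gamma/8\le2\gamma .
$$

**(iii)** Suppose there is no alarm. Applying (ii) to $I_1$ and to $I_2$, and using (3), we get

$$
\kappa_k\le\|\widehat\theta_I-\theta^{(k-1)}\|_2+\|\widehat\theta_I-\theta^{(k)}\|_2\le2\sqrt{\frac{2\gamma}{\omega\sigma_l\min(|I_1|,|I_2|)}} .
$$

This contradicts the hypothesis. ∎

## D. Proof of Theorem 1

We require

$$
c^*_{\mathrm{snr}}\ge32\Big(C_\theta^2\vee\frac{\gamma}{\omega\sigma_lm}\Big). \tag{D.1}
$$

An absolute constant suffices, since $\gamma/m\le c_\gamma c_\lambda^2/c_m$.

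Let $\rho_t$ be the conditional expectation of the revenue loss in period $t$, given the draws of all earlier periods. Then $R_T=\mathbb E\sum_t\rho_t$ and $0\le\rho_t\le C$. If $t$ is an exploitation period in segment $k$, then $z_t$ is independent of the current estimator, and Lemma 1 gives

$$
\rho_t\le C\,Q_k(\widehat\theta_I-\theta^{(k)}). \tag{D.2}
$$

The event $\mathcal A^c$ contributes at most $CT\cdot4/T$ to the regret. It remains to bound $\sum_t\rho_t$ on each sample path in $\mathcal A$.

**Step 1: Locating the alarms.** Put $\bar\tau_k=(\tau_k+\tau_{k+1})/2$. We show by induction that

$$
\tau_k\le\widehat\tau_k\le\bar\tau_k,\qquad k=0,\dots,\Upsilon_T .
$$

This holds for $\widehat\tau_0=0$. Assume it for $k-1$. By Proposition 1(i), there is no alarm in $(\widehat\tau_{k-1},\tau_k]$. Suppose there is none in $(\tau_k,\bar\tau_k]$ either. Then the policy runs cycles of length $l_{k-1}$ throughout both intervals.

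Let $N=c^*_{\mathrm{snr}}/(4\kappa_k^2)$. Since $\kappa_k\le2C_\theta$, (D.1) gives $N\ge2$. Each of the two intervals covers at least half of its segment, so by Assumption 3 its length exceeds $2Nl_{k-1}$. Each therefore contains more than $2N-2\ge N$ complete cycles.

Take the last set tested by time $\bar\tau_k$, and split it at $\tau_k$. Both parts have more than $Nm$ elements, and

$$
Nm\kappa_k^2=c^*_{\mathrm{snr}}m/4\ge8\gamma/(\omega\sigma_l).
$$

Proposition 1(iii) forces an alarm, a contradiction. This completes the induction. By Proposition 1(i), no alarm follows $\widehat\tau_{\Upsilon_T}$. Set $\widehat\tau_{\Upsilon_T+1}=T$.

**Step 2: Regret from exploration.** At most $\Upsilon_T+1$ cycles are cut short by an alarm or by the horizon. Every other cycle has length at least $\sqrt{T/(\Upsilon_T+1)}$. As $\Upsilon_T+1\le T$, there are at most $2\sqrt{(\Upsilon_T+1)T}$ cycles. Their batches contribute at most $Cm\sqrt{(\Upsilon_T+1)T}$.

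**Step 3: Regret from exploitation.** By Step 1, the time $\tau_{k+1}$ cuts $(\widehat\tau_k,\widehat\tau_{k+1}]$ into at most two pieces, each lying in one segment. Fix a piece. For an exploitation period $t$ in it, let $j$ be the number of batches that precede $t$ and lie entirely in the piece. At most $n_k$ exploitation periods of the piece share a value of $j$, because successive exploitation phases are separated by a batch.

If $j=0$, we use $\rho_t\le C$. If $j\ge1$, let $J$ be the union of these $j$ batches. It consists of the last $jm$ elements of the stored set $I$, and $I\setminus J$ consists of whole batches. So $J$ is either $I$ or the later part of a split. The test on $I$ raised no alarm, since the policy is exploiting. Proposition 1(ii) and (D.2) now give

$$
\rho_t\le\frac{C\gamma}{jm}.
$$

Summing over $j\le T$, the piece contributes at most $Cn_k\{1+(\gamma/m)\log T\}$. Moreover,

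$$
\sum_{k=0}^{\Upsilon_T}n_k\le2\sum_{k=0}^{\Upsilon_T}\sqrt{\frac{T}{k+1}}\le4\sqrt{(\Upsilon_T+1)T}.
$$

Adding the contributions of $\mathcal A^c$, exploration and exploitation yields

$$
R_T\le C\sqrt{(\Upsilon_T+1)T}\,\Big(m+\frac{\gamma}{m}\log T\Big). \tag{D.3}
$$

Since $m\le Cs\log(Td)$ and $\gamma/m\le C$, the theorem follows. ∎
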